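# Maximum Acceptance of Nearly Error-Minimizing Measurements in Postselected Symmetric Discrimination of Two Quantum States with Equal Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected discrimination of two quantum states, a measurement may reject the test, and errors are counted only when it does not. The probability of reaching a decision is called acceptance. Gupta and Gupta found the maximum acceptance of measurements whose error equals the minimum. We consider $n$ copies of two distinct finite-dimensional states with equal support, and allow the error to exceed its minimum by a factor $1+\delta$. We give a single-letter formula for the logarithm of the maximum acceptance, with a remainder $O(\sqrt n)$ that is uniform for $\delta$ between zero and a constant. In general, the remainder in this formula is not $o(\sqrt n)$. The formula gives the exact acceptance exponent for $\delta=e^{-nr}$ at every $r>0$. It also shows that the known value at $\delta=0$ is unstable. Under an explicit noncommutativity condition, which holds for all noncommuting qubit pairs, any positive tolerance that is not exponentially small increases acceptance by an exponential factor. Separable measurements attain the optimal exponent at $\delta=0$, but gain at most a factor $e^{O(\sqrt n)}$ from the tolerance.

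*Index Terms-* quantum state discrimination, postselected hypothesis testing, acceptance, error tolerance, collective measurement.

## I. Introduction

Symmetric quantum state discrimination asks which of two states, $\rho$ or $\sigma$, has been prepared, given their prior probabilities. In postselected state discrimination (PSD), the measurement has a third outcome that rejects the test, and the error is conditioned on the test not being rejected. Regula, Lami and Wilde [2] found the minimum postselected error, which is nonzero exactly when the states have equal support.

A measurement with minimum error may rarely make a decision. Gupta and Gupta [1] therefore described all error-minimizing measurements and maximized their acceptance. For equal supports, suppose that the minimum error requires declaring only $\rho$. Then [1, Theorem 4] gives the maximum acceptances $R\operatorname{Tr}(P\sigma)$ for $\rho$ and $\operatorname{Tr}(P\sigma)$ for $\sigma$. Here $R=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty$, and $P$ projects onto the kernel of $R\sigma-\rho$. The trade-off between error and acceptance, and the behavior for many copies, are posed there as open problems.

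Ji and Regula [3, Proposition 9] have since determined the trade-off between the exponents of error and acceptance. An exponent specifies the error only up to a factor $e^{o(n)}$. It does not distinguish an error equal to the minimum from one that is one percent above it, or $n$ times larger. We show that this distinction can change acceptance exponentially. Table I summarizes the closest work.

| Ref. | Requirement on the error | Contribution |
|---|---|---|
| [2] | Minimum | Value of the minimum postselected error |
| [4] | Maximum confidence for each outcome | Least rejection probability in special cases, including rank-one detection operators |
| [1], [5] | Exactly the minimum | Error-minimizing measurements and their maximum acceptance, in symmetric and asymmetric testing |
| [6]–[8] | Fixed error margin or rejection rate | One-shot optimality conditions, with solutions for pure states and qubits |
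| [3] | Given error exponent | Optimal acceptance exponent |
| This work | At most $1+\delta$ times the minimum | Maximum acceptance up to a factor $e^{O(\sqrt n)}$, uniformly down to $\delta=0$ |

*Table I: Related work.*

*Contributions:* We consider distinct finite-dimensional states with equal support and fixed priors. The tolerance $\delta$ lies in a fixed interval $[0,\bar\delta]$. The bound $\bar\delta$ is arbitrary, except in one borderline case specified in Section II. We describe the results for the case in which only $\rho$ is declared at minimum error. The theorems cover the other cases as well.

1. **Maximum acceptance as a function of the tolerance -** Let $T$ project onto the top eigenspace of $\sigma^{-1/2}\rho\sigma^{-1/2}$. Theorem 2 shows that, for $0<\delta\le\min\{1,\bar\delta\}$, the maximum acceptance for $n$ copies is
$$A_n(\delta)=e^{O(\sqrt n)}\,R^n\sup_{0<s\le1}\ \delta^{\frac{1-s}{s}}\Big[\operatorname{Tr}\,(T\sigma^{-s}T)^{-1/s}\Big]^n .$$
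The term $s=1$ is the value $(R\operatorname{Tr}(P\sigma))^n$ from [1]. An explicit projective measurement attains the formula. The lower bound comes from a one-shot inequality with no dimension factor (Theorem 1).

2. **Instability of the exact optimum -** If $T$ does not commute with $\sigma$, every tolerance $\delta=e^{-o(n)}$ gives exponentially more acceptance than $\delta=0$. Corollary 1 gives the full interpolation between the two exponents.

3. **Need for entangled measurements -** Separable measurements, including all adaptive copy-by-copy strategies, keep the exponent of $\delta=0$ at every tolerance in the interval (Theorem 3).

The main difficulty is the upper bound when $T$ has rank greater than one, since the operators $T\sigma^{-s}T$ need not commute with each other. We reduce this bound to counting eigenvalues, and then to a tail estimate for a random walk with dependent steps. Changes of measure against adaptively chosen steps appear in Hayashi's work on channel discrimination [10]. Our choice of the change of measure through a potential function is inspired by Blackwell approachability [11] and by the pathwise approach to martingale inequalities in [12].

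*Notation:* Logarithms are natural. For Hermitian $X$, $X_+$ is its positive part and $\{X\ge0\}$ is the projector onto its nonnegative spectral subspace. We write $R_{\max}(\rho,\sigma)=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|_\infty$, $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. Constants, including those in $O(\cdot)$, depend only on the states, the priors and the fixed upper bound on the tolerance. The constant $C$ may change between occurrences.

*Organization:* Section II gives the model. Section III treats arbitrary measurements, Section IV treats separable ones, and Section V concludes. Supporting proofs are in the appendices.

## II. System Model

Let $\rho\ne\sigma$ have the same finite-dimensional support. We restrict the Hilbert space $\mathcal H$ to this support, so both states are positive definite. The system is in state $\rho_n$ or $\sigma_n$, with fixed priors $p_\rho,p_\sigma>0$.

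A measurement is a POVM $\Lambda=\{\Lambda_\rho,\Lambda_\sigma,I-\Lambda_\rho-\Lambda_\sigma\}$, whose outcomes declare $\rho$, declare $\sigma$, and reject the test. Its acceptance, averaged over the priors, and its postselected error are
$$A(\Lambda)=\operatorname{Tr}\big((\Lambda_\rho+\Lambda_\sigma)(p_\rho\rho_n+p_\sigma\sigma_n)\big),\qquad
e(\Lambda)=\frac{p_\sigma\operatorname{Tr}(\Lambda_\rho\sigma_n)+p_\rho\operatorname{Tr}(\Lambda_\sigma\rho_n)}{A(\Lambda)} .$$

Put $R_1=R_{\max}(\rho,\sigma)$ and $R_2=R_{\max}(\sigma,\rho)$. Both exceed one. By [2, Theorem 6], the minimum error is
$$e_n^*=\frac1{1+\max\{\Xi_1,\Xi_2\}},\qquad \Xi_1=\frac{p_\rho}{p_\sigma}R_1^n,\quad \Xi_2=\frac{p_\sigma}{p_\rho}R_2^n .$$

**Definition 1** (Maximum acceptance at tolerance $\delta$). For $\delta\ge0$,
$$A_n(\delta)=\max\{A(\Lambda):A(\Lambda)>0,\ e(\Lambda)\le(1+\delta)e_n^*\}.$$

For large $n$, the three cases of [1] become the following.

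- $\mathcal C1$: $R_1>R_2$, or $R_1=R_2$ and $p_\rho>p_\sigma$.
- $\mathcal C2$: $R_1<R_2$, or $R_1=R_2$ and $p_\rho<p_\sigma$.
- $\mathcal C3$: $R_1=R_2$ and $p_\rho=p_\sigma$.

Throughout, we fix a number $\bar\delta>0$. It is arbitrary unless $R_1=R_2$ and $p_\rho\ne p_\sigma$, in which case we require
$$1+\bar\delta<\max\{p_\rho/p_\sigma,\ p_\sigma/p_\rho\}^2. \tag{1}$$
Above this threshold, the tolerance would also permit declaring only the less likely state.

The remaining definitions refer to the ordered pair $(\rho,\sigma)$. Write $R=R_1$ and
$$\Theta=R^{-1}\sigma^{-1/2}\rho\sigma^{-1/2},\qquad K=-\log\sigma .$$
Let $\mathcal T$ be the eigenspace of $\Theta$ for its largest eigenvalue $1$. Let $T$ be its projector, $k$ its dimension, and $U:\mathcal T\to\mathcal H$ the inclusion. Let $\beta<1$ be the next largest eigenvalue of $\Theta$. Finally, let $P$ project onto $\sigma^{-1/2}\mathcal T=\ker(R\sigma-\rho)$. The projectors $T$ and $P$ are $\mathrm T^{\max}$ and $\mathrm P^{\max}$ of [1].

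**Definition 2** (Exponent functions). With $M(s)=U^\dagger\sigma^{-s}U$, define
$$h(s)=-\log\operatorname{Tr}M(s)^{-1/s}\quad(0<s\le1),\qquad h(0)=-\log\operatorname{Tr}e^{-U^\dagger KU},$$
$$\Gamma_n(x)=\inf_{0<s\le1}\Big\{nh(s)+\frac{1-s}{s}\,x\Big\}\quad(0\le x<\infty),\qquad \Gamma_n(\infty)=nh(1),$$
and
$$V=e^{h(0)}\operatorname{Tr}\Big(e^{-U^\dagger KU}\,U^\dagger K(I-T)KU\Big).$$

Passing from $(\rho,\sigma)$ to $(\rho_n,\sigma_n)$ replaces $R,T,P,h$ by $R^n,T^{\otimes n},P^{\otimes n},nh$. It leaves $\beta$ unchanged.

## III. Case: Arbitrary Measurements on the $n$ Copies

We first turn the error constraint into a constraint on one measurement operator and derive one-shot bounds. We then evaluate these bounds for many copies.

### A. Nearly error-minimizing measurements and one-shot bounds

Call an operator $0\le X\le I$ on $\mathcal H^{\otimes n}$ *$\delta$-feasible* if
$$(1+\delta)\operatorname{Tr}(X\rho_n)\ge R^n\operatorname{Tr}(X\sigma_n).$$
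Let $B_n(\delta)$ be the maximum of $\operatorname{Tr}(X\sigma_n)$ over these operators. It is nondecreasing in $\delta$.

**Lemma 1.** *In cases $\mathcal C1$ and $\mathcal C3$, the following hold for all sufficiently large $n$ and all $\delta\in[0,\bar\delta]$.*

1. *If $X\neq0$ is $\delta$-feasible, then $\{X,0,I-X\}$ has error at most $(1+\delta)e_n^*$ and acceptance at least $p_\rho R^n\operatorname{Tr}(X\sigma_n)/(1+\delta)$.*
2. *If $e(\Lambda)\le(1+\delta)e_n^*$, then $\Lambda_\rho$ is $4\delta$-feasible and $A(\Lambda)\le CR^n\operatorname{Tr}(\Lambda_\rho\sigma_n)$. In case $\mathcal C3$, this holds after possibly exchanging the two states.*

*Proof.* For large $n$ we have $e_n^*=1/(1+\Xi_1)$. The measurement in part 1 has error at most $(1+\Xi_1/(1+\delta))^{-1}\le(1+\delta)e_n^*$. Its acceptance is at least $p_\rho\operatorname{Tr}(X\rho_n)$. This proves part 1.

For part 2, let $a_1,a_2$ be the probabilities of declaring $\rho$ and $\sigma$, so that $A=a_1+a_2$. Put $w_1=p_\sigma\operatorname{Tr}(\Lambda_\rho\sigma_n)$ and $w_2=p_\rho\operatorname{Tr}(\Lambda_\sigma\rho_n)$. The inequalities $\rho_n\le R_1^n\sigma_n$ and $\sigma_n\le R_2^n\rho_n$, together with the error constraint, give
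$$a_j\le(1+\Xi_j)w_j,\qquad w_1+w_2\le(1+\delta)e_n^*A .$$

In case $\mathcal C1$, the ratio $(1+\Xi_1)/(1+\Xi_2)$ tends to infinity or to $(p_\rho/p_\sigma)^2$. By (1), it eventually exceeds $1+\delta'$ for a fixed $\delta'>\bar\delta$. Hence $w_1\ge e_n^*a_1$ and $w_2\ge(1+\delta')e_n^*a_2$. It follows that $a_1\ge(1-\bar\delta/\delta')A$ and $w_1\le(1+\delta)e_n^*a_1$.

In case $\mathcal C3$, exchange the states if necessary so that $a_1\ge A/2$. Then $w_2\ge e_n^*a_2$ gives $w_1\le e_n^*(a_1+\delta A)\le(1+2\delta)e_n^*a_1$.

In both cases, $A\le Ca_1\le CR^n\operatorname{Tr}(\Lambda_\rho\sigma_n)$. Set $\zeta=\operatorname{Tr}(\Lambda_\rho\rho_n)/(R^n\operatorname{Tr}(\Lambda_\rho\sigma_n))$. Since $a_1=(1+\Xi_1\zeta)w_1$, the bound on $w_1$ gives
$$\zeta\ge\frac{1-2\delta/\Xi_1}{1+2\delta}\ge\frac1{1+4\delta}$$
as soon as $\Xi_1\ge1+4\bar\delta$. ∎

For $t>0$, consider the following operator on $\mathcal T^{\otimes n}$:
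$$F_n(t)=(U^\dagger)^{\otimes n}\,t(\sigma_n+t)^{-1}\,U^{\otimes n}.$$
For $0<\varepsilon<1$, let $N_n(t,\varepsilon)$ count its eigenvalues strictly below $\varepsilon$, with multiplicity. Put
$$J_n(\varepsilon)=\int_0^\infty N_n(t,\varepsilon)\,dt,\qquad X_\delta=\{(1+\delta)\rho_n-R^n\sigma_n\ge0\}.$$

**Theorem 1.** *For every $n\ge1$ and $\delta\ge0$, the projector $X_\delta$ is $\delta$-feasible. For $\delta>0$ and $0<s\le1$,*
$$\delta\operatorname{Tr}(X_\delta\sigma_n)\ \ge\ J_n\Big(\frac\delta{1+\delta}\Big)\ \ge\ \Big(\frac{\delta}{1+\delta}\Big)^{1/s}e^{-nh(s)}. \tag{2}$$
*For $0<\delta<(1-\beta)/3$,*
$$\delta B_n(\delta)\le J_n\Big(\frac{3\delta}{1-\beta}\Big). \tag{3}$$

*Proof.* Let $\gamma=(\sigma^{1/2}T\sigma^{1/2})^{\otimes n}$. The spectral decomposition of $\Theta^{\otimes n}$ gives
$$\gamma\le R^{-n}\rho_n\le\sigma_n-(1-\beta)(\sigma_n-\gamma). \tag{4}$$

We begin with an eigenvalue count of Birman–Schwinger type. Fix $u,t>0$ and put $G=(\sigma_n+t)^{-1/2}\sigma_n^{1/2}U^{\otimes n}$. By Sylvester's law of inertia, the number of eigenvalues of $(1+u)\gamma-\sigma_n$ above $t$ equals the number of eigenvalues of $GG^\dagger$ above $1/(1+u)$. Since $G^\dagger G=I-F_n(t)$, this number is $N_n(t,u/(1+u))$. Integrating over $t$ yields
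$$\operatorname{Tr}\big((1+u)\gamma-\sigma_n\big)_+=J_n\Big(\frac u{1+u}\Big). \tag{5}$$

Let $\Delta=(1+\delta)R^{-n}\rho_n-\sigma_n$. Then $\operatorname{Tr}(X_\delta\Delta)=\operatorname{Tr}\Delta_+\ge0$, so $X_\delta$ is $\delta$-feasible. Moreover, $(1+\delta)\gamma-\sigma_n\le\Delta\le\delta\sigma_n$. Together with (5), this proves the first inequality in (2).

Since $t/(y+t)\le(t/y)^s$ for $y>0$, we have $F_n(t)\le t^sM(s)^{\otimes n}$. Thus $N_n(t,\varepsilon)$ is at least the number of eigenvalues $\mu$ of $M(s)^{\otimes n}$ with $t<(\varepsilon/\mu)^{1/s}$. Integration gives $J_n(\varepsilon)\ge\varepsilon^{1/s}e^{-nh(s)}$, which completes (2).

For (3), let $X$ be $\delta$-feasible. Put $b=\operatorname{Tr}(X\sigma_n)$ and $\eta=\delta/(1-\beta)<1/3$. Feasibility gives $R^{-n}\operatorname{Tr}(X\rho_n)\ge(1-\delta)b$, so (4) implies $\operatorname{Tr}(X\gamma)\ge(1-\eta)b$. By (5) with $u=3\eta$ and monotonicity of $J_n$,
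$$J_n(3\eta)\ge(1+3\eta)\operatorname{Tr}(X\gamma)-b\ge(2\eta-3\eta^2)b\ge\delta b. \qquad∎$$

**Remark 1.** At $\delta=0$, feasibility means $X\le P^{\otimes n}=X_0$. Hence $B_n(0)=\operatorname{Tr}(P\sigma)^n$, which is the closed form in [1, Theorem 4].

### B. The maximum acceptance at a given tolerance

We need three lemmas. They are proved in Appendices A, B and C, respectively.

**Lemma 2.**

1. *The function $h$ is real analytic and nondecreasing on $[0,1]$, with $e^{-h(1)}=\operatorname{Tr}(P\sigma)$ and $h'(0)=V/2$. Fix a Lipschitz constant $L\ge1$ for $h$.*
2. *If $T$ commutes with $\sigma$, then $h$ is constant. Otherwise $V>0$, and $h(s)\ge h(0)+cs$ on $[0,1]$ for some $c>0$.*
3. *We have $\Gamma_n(0)=nh(0)$, and $\Gamma_n(x)=nh(1)$ for $x\ge Ln$. For $x\ge0$ and $w>0$,*
$$0\le\Gamma_n(x+w)-\Gamma_n(x)\le2\sqrt{Ln}\,\min\{\sqrt w,\ w/\sqrt x\}. \tag{6}$$

In particular, increasing $x$ by $O(1+\sqrt x)$ changes $\Gamma_n(x)$ by $O(\sqrt n)$.

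**Lemma 3.** *For each fixed $\delta_1>0$, $\ \log B_n(\delta_1)\le-nh(0)+O(\sqrt n)$.*

**Lemma 4.** *Suppose that $T$ does not commute with $\sigma$. There is a constant $C_1>0$ such that, uniformly for $1\le x\le Ln$,*
$$\log J_n\big(e^{-x-C_1\sqrt x}\big)\le-x-\Gamma_n(x)+O(\sqrt n).$$

We now state the main result.

**Theorem 2** (Maximum acceptance). *Let $\rho\neq\sigma$ be finite-dimensional states with equal support, and let the priors and $\bar\delta$ be as in Section II. For $\delta\in[0,\bar\delta]$, put $x=\max\{0,\log(1/\delta)\}\in[0,\infty]$. As $n\to\infty$, the following hold uniformly in $\delta$.*

- *In case $\mathcal C1$,*
$$\log A_n(\delta)=n\log R-\Gamma_n(x)+O(\sqrt n). \tag{7}$$
*The measurement $\{X_\delta,0,I-X_\delta\}$ meets the error constraint and attains (7).*
- *In case $\mathcal C2$, the same holds with the states exchanged.*
- *In case $\mathcal C3$, $\log A_n(\delta)$ is the larger of these two expressions, up to $O(\sqrt n)$.*

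*Proof.* Let $\delta_1=4\bar\delta$. We show that, uniformly for $0\le\delta\le\delta_1$,
$$-\Gamma_n(x)-O(\sqrt n)\le\log\operatorname{Tr}(X_\delta\sigma_n)\le\log B_n(\delta)\le-\Gamma_n(x)+O(\sqrt n). \tag{8}$$
Replacing $\delta$ by $4\delta$ changes $\Gamma_n(x)$ by $O(\sqrt n)$, by (6). The theorem therefore follows from Lemma 1 and from (8), applied to each ordering of the states.

For $\delta=0$, (8) follows from Remark 1 and Lemma 2. Assume now that $\delta>0$.

*Lower bound.* We have $\delta/(1+\delta)\ge e^{-x-1}$ and $\log(1/\delta)\ge x-O(1)$. Optimizing (2) over $s$ gives
$$\log\operatorname{Tr}(X_\delta\sigma_n)\ge-\Gamma_n(x+1)-O(1)\ge-\Gamma_n(x)-O(\sqrt n).$$

*Upper bound.* If $T$ commutes with $\sigma$, then $\Gamma_n\equiv nh(0)$ and Lemma 3 suffices. Otherwise, define the increasing function
$$\xi(u)=u+C_1\sqrt u+\log\frac3{1-\beta},$$
and consider three ranges of $x$.

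If $x<\xi(1)$, then $\Gamma_n(x)=nh(0)+O(\sqrt n)$, and Lemma 3 again suffices.

If $\xi(1)\le x\le\xi(Ln)$, write $x=\xi(u)$ with $1\le u\le Ln$. Then $3\delta/(1-\beta)=e^{-u-C_1\sqrt u}<1$. By (3) and Lemma 4,
$$\log B_n(\delta)\le x-u-\Gamma_n(u)+O(\sqrt n).$$
Since $x-u=O(\sqrt u)=O(\sqrt n)$, (6) shows that the right side is $-\Gamma_n(x)+O(\sqrt n)$.

If $x>\xi(Ln)$, use monotonicity of $B_n$, the bound at $\xi(Ln)$, and the fact that $\Gamma_n$ is constant beyond $Ln$. ∎

**Corollary 1.** *Consider case $\mathcal C1$. Let $\delta_n\in[0,\bar\delta]$ and $x_n=\max\{0,\log(1/\delta_n)\}$.*

1. *If $x_n/n\to r<\infty$, then*
$$\lim_{n\to\infty}\frac1n\log A_n(\delta_n)=\log R+\sup_{0<s\le1}\Big\{\log\operatorname{Tr}M(s)^{-1/s}-\frac{1-s}{s}\,r\Big\}.$$
*For $r\ge L$, this equals $\log(R\operatorname{Tr}(P\sigma))$.*
2. *If $x_n=o(n)$, in particular for fixed $\delta>0$, then*
$$\lim_{n\to\infty}\frac1n\log\frac{A_n(\delta_n)}{A_n(0)}=h(1)-h(0).$$
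*This limit is positive exactly when $T$ does not commute with $\sigma$.*
3. *If $T$ does not commute with $\sigma$, $x_n\to\infty$ and $x_n=o(n)$, then*
$$\log A_n(\delta_n)=n\big(\log R-h(0)\big)-(1+o(1))\sqrt{2Vnx_n}.$$

*Proof.* We have $\Gamma_n(x)=n\Gamma_1(x/n)$, and $\Gamma_1$ is continuous by (6). Theorem 2 and Lemma 2 then give parts 1 and 2.

For part 3, write $\Gamma_1(r)=\inf_s\{h(s)+r/s\}-r$ and let $r\to0$. The choice $s=\sqrt{2r/V}$ gives $\Gamma_1(r)\le h(0)+\sqrt{2Vr}+O(r)$. Since $h(s)\ge h(0)+cs$, only $s=O(\sqrt r)$ can do better. For such $s$, we have $h(s)=h(0)+Vs/2+O(r)$ and $Vs/2+r/s\ge\sqrt{2Vr}$. Thus $\Gamma_1(r)=h(0)+\sqrt{2Vr}+O(r)$. Both resulting remainders, $O(x_n)$ and $O(\sqrt n)$, are $o(\sqrt{nx_n})$. ∎

**Remark 2** (Qubits). For qubits, $\Theta=\beta I+(1-\beta)T$. Hence $T$ commutes with $\sigma$ exactly when $\rho$ does. For a noncommuting pair, $h(0)<h(1)$ holds for both orderings, so the exponential gain occurs in all three cases.

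**Remark 3** (Relation to known exponents). The constant $h(0)$ is implicit in the sandwiched Rényi formulas of [3], [9] as the order tends to infinity. Lemma 3 uses the standard converse argument from that theory. Theorem 2 shows that this exponent is attained within any fixed factor $1+\delta>1$ of the minimum error, and determines the loss as $\delta$ decreases to zero.

**Remark 4** (The remainder is not $o(\sqrt n)$). Suppose that $k=1$ and $V>0$. Then $F_n(t)$ is the scalar $\mathbb E[t/(e^{-S}+t)]$, where $S$ is a sum of $n$ i.i.d. variables with mean $h(0)$ and variance $V$. Take $\log t=-nh(0)+z\sqrt{nV}$. By the central limit theorem, $F_n(t)$ tends to the standard normal distribution function $\Phi(z)$.

For fixed $\delta>1$, choose $z>0$ with $\Phi(z)<\delta/(1+\delta)$. Since $F_n$ increases with $t$, we have $J_n(\delta/(1+\delta))\ge t$ for large $n$. By (2) and Lemma 1, the remainder in (7) is then at least $z\sqrt{nV}-O(1)$.

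**Example 1.** Take the qubit pair used in [1],
$$\rho=\tfrac34|+\rangle\langle+|+\tfrac14|-\rangle\langle-|,\qquad\sigma=\tfrac34|0\rangle\langle0|+\tfrac14|1\rangle\langle1|,$$
with equal priors. The Hadamard gate exchanges the states, so this is case $\mathcal C3$ and both orderings give the same $h$. We have $R=(4+\sqrt7)/3$ and $q=\langle0|T|0\rangle=3/(14+4\sqrt7)$. Therefore
$$\lim_{n\to\infty} A_n(0)^{1/n}=\frac{R}{\frac43q+4(1-q)}\approx0.603,\qquad
\lim_{n\to\infty} A_n(\delta)^{1/n}=\frac{3^qR}{4}\approx0.633$$
for every fixed $\delta>0$. The tolerance replaces a weighted harmonic mean of the eigenvalues of $\sigma$ by their weighted geometric mean.

## IV. Case: Separable Measurements

Let $A_n^{\rm sep}(\delta)$ be defined as in Definition 1, with $\Lambda_\rho$ and $\Lambda_\sigma$ restricted to nonnegative combinations of product pure states of the $n$ copies. This class contains all strategies that measure the copies individually and communicate classically.

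**Theorem 3.** *Under the assumptions of Theorem 2, in case $\mathcal C1$ and uniformly for $\delta\in[0,\bar\delta]$,*
$$\log A_n^{\rm sep}(\delta)=n\log\big(R\operatorname{Tr}(P\sigma)\big)+O(\sqrt n).$$
*In case $\mathcal C2$ the states are exchanged, and in case $\mathcal C3$ the larger expression applies.*

*Proof.* The lower bound follows from Lemma 1 with $X=P^{\otimes n}$. For the upper bound, by the same lemma, it suffices to show that every separable $4\bar\delta$-feasible $X\ne0$ satisfies $\operatorname{Tr}(X\sigma_n)\le\operatorname{Tr}(P\sigma)^ne^{O(\sqrt n)}$.

For a unit vector $\phi\in\mathcal H$, put $\zeta(\phi)=\langle\phi|\rho|\phi\rangle/(R\langle\phi|\sigma|\phi\rangle)$. Choose $c'>0$ with $\sigma-\rho/R\ge c'(I-P)$. Let $\sigma_{\min}$ be the least eigenvalue of $\sigma$, and put $C_0=2/(c'\sigma_{\min})$. We claim that, for $\alpha\ge1$,
$$\langle\phi|\sigma|\phi\rangle\,\zeta(\phi)^\alpha\le\langle\phi|Z|\phi\rangle,\qquad Z=P\sigma P+\frac{C_0}\alpha I. \tag{9}$$

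Write $w=\|(I-P)\phi\|$ and $a=\langle\phi|P\sigma P|\phi\rangle$. Then $\zeta(\phi)\le1-c'w^2$, so $\zeta(\phi)^\alpha\le(1+\alpha c'w^2)^{-1}$. Also, $\langle\phi|\sigma|\phi\rangle\le\min\{1,a+2w\}$. It is therefore enough to check that
$$\min\{1,a+2w\}\le(a+C_0/\alpha)(1+\alpha c'w^2).$$
If $w^2>1/2$, the right side is at least $C_0c'/2\ge1$. Otherwise $a\ge\sigma_{\min}/2$, and the right side is at least $a+C_0/\alpha+\alpha w^2/C_0\ge a+2w$. This proves (9).

Write $X=\sum_y\omega_y\bigotimes_i|\phi_{y,i}\rangle\langle\phi_{y,i}|$ with $\omega_y\ge0$. Give $y$ a probability proportional to $\omega_y\prod_i\langle\phi_{y,i}|\sigma|\phi_{y,i}\rangle$. Feasibility says that $\prod_i\zeta(\phi_{y,i})$ has mean at least $1/(1+4\bar\delta)$. Jensen's inequality, (9) and $X\le I$ give
$$(1+4\bar\delta)^{-\alpha}\operatorname{Tr}(X\sigma_n)\le\operatorname{Tr}(XZ^{\otimes n})\le\Big(\operatorname{Tr}(P\sigma)+\frac{C_0\dim\mathcal H}{\alpha}\Big)^n .$$
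Taking $\alpha=\sqrt n$ completes the proof. ∎

## V. Conclusions

For two distinct finite-dimensional states with equal support, we have determined the maximum acceptance up to a factor $e^{O(\sqrt n)}$, uniformly over relative error tolerances in $[0,\bar\delta]$. The value in [1] is one endpoint of the formula. Under the noncommutativity condition, a vanishing tolerance can increase acceptance exponentially, and separable measurements cannot obtain this gain.

We have not determined the coefficient of $\sqrt n$ at a fixed tolerance. That question, and the corresponding problem for quantum channels, are left open.

## Appendix A: Proof of Lemma 2

*Part 1.* Put $Y=\sigma^{-1/2}U$. Then $P=Y(Y^\dagger Y)^{-1}Y^\dagger$, $Y^\dagger Y=M(1)$ and $Y^\dagger\sigma Y=I$. Hence $\operatorname{Tr}(P\sigma)=\operatorname{Tr}M(1)^{-1}=e^{-h(1)}$.

The function $\log M(s)$ is real analytic on $\mathbb R$ and vanishes at zero. Expanding $M(s)=U^\dagger e^{sK}U$ gives
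$$s^{-1}\log M(s)=U^\dagger KU+\frac s2\,U^\dagger K(I-T)KU+O(s^2).$$
Thus $h(s)=-\log\operatorname{Tr}\exp(-s^{-1}\log M(s))$ is analytic, with the stated values of $h(0)$ and $h'(0)$.

For $0<s<s'$, operator concavity of $y^{s/s'}$ gives $M(s)\le M(s')^{s/s'}$. Operator monotonicity of the logarithm then gives $s^{-1}\log M(s)\le s'^{-1}\log M(s')$; see [15, Chapter V] for both facts. Hence $h(s)\le h(s')$.

*Part 2.* If $T$ commutes with $\sigma$, then $M(s)^{-1/s}=U^\dagger\sigma U$ for every $s>0$. Otherwise $(I-T)KU\ne0$, so $V>0$. The function $(h(s)-h(0))/s$ then extends continuously to $[0,1]$. It is positive there because $h'(0)>0$ and $h$ is nondecreasing. Let $c$ be its minimum.

*Part 3.* Monotonicity of $h$ gives $\Gamma_n(0)=nh(0)$. For $x\ge Ln$,
$$nh(s)+\frac{1-s}sx\ge nh(s)+Ln(1-s)\ge nh(1),$$
so $\Gamma_n(x)=nh(1)$. For $0<x\le Ln$, the choice $s=\sqrt{x/(Ln)}$ gives
$$x+\Gamma_n(x)=\inf_{0<s\le 1}\{nh(s)+x/s\}\le nh(0)+2\sqrt{Lnx}. \tag{10}$$

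Consequently, $f(x)=\Gamma_n(x)-\Gamma_n(0)$ satisfies $f(x)\le2\sqrt{Lnx}$ for all $x\ge0$. As an infimum of nondecreasing affine functions, $f$ is concave and nondecreasing. Since $f(0)=0$, the increment $f(x+w)-f(x)$ is at most $f(w)$, and at most $wf(x)/x$ when $x>0$. This proves (6). ∎

## Appendix B: Proof of Lemma 3

For $\alpha>1$, monotonicity of the sandwiched Rényi divergence under measurements [9] gives, for every nonzero $0\le X\le I$,
$$\operatorname{Tr}(X\rho_n)^\alpha\operatorname{Tr}(X\sigma_n)^{1-\alpha}\le\Big[\operatorname{Tr}\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big]^n .$$
Applying this to a $\delta_1$-feasible operator yields
$$B_n(\delta_1)\le(1+\delta_1)^\alpha\Big[\operatorname{Tr}\big(\sigma^{\frac1{2\alpha}}\Theta\,\sigma^{\frac1{2\alpha}}\big)^\alpha\Big]^n. \tag{11}$$

As $\alpha\to\infty$,
$$\sigma^{\frac1{2\alpha}}\Theta\,\sigma^{\frac1{2\alpha}}=\Theta-\frac{K\Theta+\Theta K}{2\alpha}+O(\alpha^{-2}).$$
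By first-order perturbation theory for Hermitian matrices, its $k$ largest eigenvalues are $1-\kappa_j/\alpha+O(\alpha^{-2})$, where $\kappa_j$ are the eigenvalues of $U^\dagger KU$. The others lie in $[0,(1+\beta)/2]$ for large $\alpha$. The trace in (11) is therefore $e^{-h(0)}(1+O(1/\alpha))$. Taking $\alpha=\sqrt n$ proves the lemma. ∎

## Appendix C: Proof of Lemma 4

Fix $1\le x\le Ln$ and put $E=x+\Gamma_n(x)$. By (10),
$$h(0)\le\frac En\le h(0)+2\sqrt{\frac{Lx}n},\qquad s\Big(\frac En-h(s)\Big)\le\frac xn\quad(0<s\le1). \tag{12}$$

Let $t>0$ and $0<\varepsilon<1$. Let $W\subseteq\mathcal T^{\otimes n}$ be the spectral subspace of $F_n(t)$ for eigenvalues below $\varepsilon$, and suppose that $W\ne0$. We will bound $t\dim W$ for a suitable $\varepsilon$. The constants in Steps 1–4 do not depend on $n,x,t$ or $\varepsilon$.

**Step 1: A vector with antisymmetric blocks.** We use the following standard facts about the action of the symmetric group on $(\mathbb C^k)^{\otimes n}$ [13], [14].

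- Its irreducible components are indexed by partitions $\lambda=(\lambda_1\ge\dots\ge\lambda_k\ge0)$ of $n$. There are at most $(n+1)^k$ of these.
- The component $\lambda$ has multiplicity at most $(n+1)^{k(k-1)/2}$ and dimension at most $e^{nH(\lambda/n)}$, where $H(\cdot)$ is the Shannon entropy.
- The column antisymmetrizer of a Young tableau of shape $\lambda$ is nonzero on this component.

The operator $F_n(t)$ commutes with permutations, so $W$ is invariant under them. Among the partitions occurring in $W$, choose one with the largest entropy $H=H(\lambda/n)$. Then
$$\dim W\le(n+1)^{k^2}e^{nH}. \tag{13}$$
Let $\ell_1,\dots,\ell_m\le k$ be its column lengths, so that $\sum_i\ell_i=n$. Applying the column antisymmetrizer gives a unit vector $v\in W$ that, when the copies are grouped by columns, satisfies
$$v\in\bigotimes_{i=1}^m\wedge^{\ell_i}\mathcal T .$$

**Step 2: Ordering the columns.** Let $1\le\mu_1(s)\le\dots\le\mu_k(s)$ be the eigenvalues of $M(s)$. Define
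$$\varphi_j(s)=\sum_{a\le j}\log\mu_a(s),\qquad\varphi(s)=\sum_{j=1}^k\frac{\lambda_j}n\log\mu_j(s).$$
By Weyl's perturbation inequality, these functions are Lipschitz on $[0,1]$, with constants independent of $\lambda$. Concavity of the logarithm gives $\log\sum_j\mu_j(s)^{-1/s}\ge H-\varphi(s)/s$. Equivalently,
$$\varphi(s)\ge s\big(H+h(s)\big). \tag{14}$$

There are $\nu_j=\lambda_j-\lambda_{j+1}$ columns of length $j$, where $\lambda_{k+1}=0$. They satisfy $\sum_j\nu_j(\varphi_j-j\varphi)=0$. Label the columns of length $j$ by $1/\nu_j,2/\nu_j,\dots,1$. Order all columns by their labels, breaking ties arbitrarily.

Suppose that column $i$ has label $u$, and that $n_j$ of the first $i$ columns have length $j$. Then $|n_j-u\nu_j|\le1$. Hence
$$\Delta_i(s):=\sum_{a\le i}\big(\varphi_{\ell_a}(s)-\ell_a\varphi(s)\big)=\sum_{j=1}^k(n_j-u\nu_j)\big(\varphi_j(s)-j\varphi(s)\big)$$
has a bounded Lipschitz constant. Also, $\Delta_0=\Delta_m=0$. For any $s_1,\dots,s_m\in(0,1]$, summation by parts gives
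$$\sum_i\big(\varphi_{\ell_i}(s_i)-\ell_i\varphi(s_i)\big)=\sum_{i<m}\big(\Delta_i(s_i)-\Delta_i(s_{i+1})\big).$$
Combining this with (14), we obtain
$$\sum_i\varphi_{\ell_i}(s_i)\ge\sum_i\ell_is_i\big(H+h(s_i)\big)-C\sum_{i<m}|s_{i+1}-s_i|. \tag{15}$$

**Step 3: A random walk.** Regard $v$ as a vector in $\mathcal H^{\otimes n}$, and measure $K$ on each copy, one column at a time. Let $Z_i\in[0,k\|K\|_\infty]$ be the sum of the outcomes in column $i$, and put $S=\sum_iZ_i$. Then
$$\langle v|F_n(t)|v\rangle=\mathbb E\,\frac{te^S}{1+te^S}\ge\frac12\,\mathbb E\min\{1,te^S\}. \tag{16}$$

Measurements on earlier columns commute with the projector of column $i$ onto $\wedge^{\ell_i}\mathcal T$. Given their outcomes, the state $\omega$ of column $i$ is therefore still supported on this subspace. The least eigenvalue of $M(s)^{\otimes\ell_i}$ there is $\mu_1(s)\cdots\mu_{\ell_i}(s)$. Thus
$$\mathbb E\big[e^{sZ_i}\mid\text{earlier outcomes}\big]=\operatorname{Tr}\big(\omega M(s)^{\otimes\ell_i}\big)\ge e^{\varphi_{\ell_i}(s)}.$$
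If each $s_i\in(0,1]$ is determined by the outcomes before column $i$, iterated conditioning gives
$$\mathbb E\,e^{\Omega}\ge1,\qquad\Omega=\sum_i\big(s_iZ_i-\varphi_{\ell_i}(s_i)\big). \tag{17}$$

**Step 4: Choice of the $s_i$.** Put $D=(nx)^{1/4}\ge1$, and define the continuously differentiable function
$$\Psi(y)=\begin{cases}y-2D,&y\le D,\\-D^2/y,&y\ge D.\end{cases}$$
It satisfies $\Psi(y)\le\min\{0,y\}$ and $0<\Psi'(y)\le1$. Set
$$y_0=\sqrt n+D,\qquad y_i=y_{i-1}+Z_i-\ell_i\Big(H+\frac En\Big),\qquad s_i=\Psi'(y_{i-1}).$$
By (12) and $H\le\log k$, there is a constant $b$ with $|y_i-y_{i-1}|\le b$.

The function $\chi(y)=\Psi'(y)^{-1/2}=\max\{1,y/D\}$ is $1/D$-Lipschitz and at least one. For $|y-y_{i-1}|\le b$, it follows that $\chi(y)\ge\chi(y_{i-1})/(1+b)$. The mean value theorem applied to $z\mapsto z^{-2}$ then gives
$$|\Psi'(y)-s_i|\le2b(1+b)^3\,s_i^{3/2}/D .$$
Consequently,
$$|s_{i+1}-s_i|\le\frac{Cs_i^{3/2}}D,\qquad s_i(y_i-y_{i-1})\le\Psi(y_i)-\Psi(y_{i-1})+\frac{Cs_i^{3/2}}D .$$
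Using these bounds and (15), we find a constant $C_2$ such that, for every sequence of outcomes,
$$\Omega\le\Psi(y_m)-\Psi(y_0)+\sum_i\ell_i\,g(s_i),\qquad g(s)=s\Big(\frac En-h(s)\Big)+\frac{C_2s^{3/2}}D . \tag{18}$$

We claim that $g(s)\le(x+C\sqrt x)/n$ on $(0,1]$. Take $c>0$ from Lemma 2, and fix a constant $a$ with $a\ge4\sqrt L/c$ and $\sqrt a\ge2C_2/c$.

- If $s\le a\sqrt{x/n}$, the first term of $g(s)$ is at most $x/n$ by (12). The second is at most $C_2a^{3/2}\sqrt x/n$.
- If $s>a\sqrt{x/n}$, then $E/n-h(s)\le2\sqrt{Lx/n}-cs\le-cs/2$. Moreover, $D\sqrt s\ge\sqrt{ax}\ge\sqrt a$, so the second term is at most $cs^2/2$. Hence $g(s)\le0$.

This proves the claim. Since $\sum_i\ell_i=n$ and $-\Psi(y_0)=D^2/y_0\le\sqrt x$, (18) gives $\Omega\le\min\{0,y_m\}+x+C_3\sqrt x$ for a constant $C_3>0$. By (17),
$$\mathbb E\min\{1,e^{y_m}\}\ge e^{-x-C_3\sqrt x},\qquad y_m=y_0+S-nH-E. \tag{19}$$

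**Step 5: Counting eigenvalues.** Take $C_1=C_3+1$ and $\varepsilon=e^{-x-C_1\sqrt x}$. If $\log t\ge y_0-nH-E$, then $te^S\ge e^{y_m}$. By (16) and (19), this would give $\langle v|F_n(t)|v\rangle\ge\varepsilon$, contradicting $v\in W$. Therefore $te^{nH}<e^{y_0-E}$, and (13) yields
$$tN_n(t,\varepsilon)\le Q:=(n+1)^{k^2}e^{y_0-E}.$$
This bound also holds when $W=0$.

We always have $N_n(t,\varepsilon)\le k^n$. For $t\ge1$, we have $F_n(t)\ge I/2$, so $N_n(t,\varepsilon)=0$. Thus
$$J_n(\varepsilon)\le\int_0^1\min\{k^n,Q/t\}\,dt\le Q\big(1+\max\{0,\log(k^n/Q)\}\big).$$
The last factor is $O(n)$, because $E=O(n)$ by (12). Finally, $y_0\le(1+L^{1/4})\sqrt n$. Hence $\log J_n(\varepsilon)\le-E+O(\sqrt n)$, as required. ∎
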